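# Influence Maximization from Cascade Sizes under Linear Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study influence maximization on an unknown network when each sample records only a random seed set and the number of nodes it finally activates. For coverage functions, such samples allow no constant approximation. Existing guarantees for influence maximization need either a stochastic block model or samples that show who became active at which step. We prove that the linear threshold model needs neither. Suppose that seeds are drawn independently with bounded marginals, and that a sample has $O(k)$ seeds on average, where $k$ is the budget. Then on every directed network, and for every constant $\epsilon>0$, polynomially many samples and polynomial time give a $(1-1/e-\epsilon)$-approximation. With unlimited computation the ratio is $1-\epsilon$. The algorithm adapts an idea from optimization from structured samples: a few random seeds cover what the samples hide. The analysis rests on a new structural fact. The spread of any seed set is determined, within a factor $1-\epsilon$, by the spreads of its subsets of size $O(\epsilon^{-2}\log(1/\epsilon))$. We also show that none of our conditions on the seed distribution can be dropped.

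## 1 Introduction

Influence maximization asks for $k$ seed nodes that start the largest expected cascade in a network. In the independent cascade (IC) and linear threshold (LT) models, the greedy algorithm achieves the ratio $1-1/e-\epsilon$ when the network and its weights are given (Kempe et al., 2003). Often they are not given. A firm may know whom it targeted in each past campaign and how many sales followed, without knowing who influenced whom. Balkanski, Immorlica and Singer (2017) call the task of choosing seeds from such data *learning to influence*. It is an instance of *optimization from samples* (OPS).

The main known result on OPS is negative. Polynomially many samples, from any distribution, allow no constant approximation for maximum coverage (Balkanski, Rubinstein and Singer, 2017). This result has been taken to rule out learning to influence in the standard diffusion models, the LT model included (Balkanski, Immorlica and Singer, 2017, Section 1). That paper therefore asks which conditions on the network make the problem solvable, and it treats stochastic block models.

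A second response has been to enrich the samples. Chen et al. (2020) solve maximum coverage when each sample lists the covered elements. Their key observation is that a surrogate objective may overestimate the true one, provided that a random seed set covers the excess. Zhang et al. (2021) handle arbitrary IC and LT networks, using samples that list the active nodes at every step. They leave open the case in which only the final active set is observed.

We settle this question for the LT model, and we use only the *size* of the final active set. In particular, the OPS impossibility does not extend to the LT model.

### 1.1 Model

An LT network has a set $V$ of $n$ nodes and weights $w_{uv}\ge0$, with $w_{vv}=0$ and $\sum_u w_{uv}\le1$ for each $v$. Directed cycles are allowed. Every node draws an independent uniform threshold from $[0,1]$. The seeds $S$ start active, and a node becomes active once the total weight from its active in-neighbors reaches its threshold. Let $\Gamma(S)$ be the final active set, and let $\sigma(S)=\mathbf E|\Gamma(S)|$ be the *spread* of $S$.

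Seeds come from a candidate set $L\subseteq V$, which may be all of $V$. For a budget $1\le k\le|L|$, put $\mathrm{OPT}=\max\{\sigma(T):T\subseteq L,\ |T|\le k\}$.

**Definition 1 (Optimization from cascade sizes).** An algorithm receives $n$, $L$, $k$ and independent samples $\{S_i,|\Gamma(S_i)|\}_{i=1}^t$. Each $S_i$ is drawn from a distribution $\mathcal D$ on $2^L$, and each cascade uses fresh thresholds. The algorithm *achieves ratio $\alpha$* if, for every LT network, every $\delta>0$ and all $t\ge\mathrm{poly}(n,1/\delta)$, it returns $T\subseteq L$ with $|T|\le k$ and
$$\Pr_{\text{samples}}\big[\mathbf E[\sigma(T)]\ge\alpha\cdot\mathrm{OPT}\big]\ge1-\delta .$$
The inner expectation is over the algorithm's own coins.

This is the usual OPS guarantee. Our proofs apply unchanged if a sample reports $\sigma(S_i)$ instead of $|\Gamma(S_i)|$.

### 1.2 Our Results

We restrict the seed distribution and place no restriction on the network.

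**Assumption 1.** Let $q_u=\Pr_{S\sim\mathcal D}[u\in S]$. The values $q_u$ are unknown, but the following hold for a known $\gamma\ge1/\mathrm{poly}(n)$ and a known constant $c\ge1$.

- **1.1 Independence.** The events $u\in S$, for $u\in L$, are independent.
- **1.2 Bounded marginals.** $\gamma\le q_u\le1-\gamma$ for all $u\in L$.
- **1.3 Bounded size.** $\sum_{u\in L}q_u\le ck$.

The first two conditions are also used by Balkanski, Immorlica and Singer (2017) and by Zhang et al. (2021). The third says that past campaigns were not much larger than the one being planned.

**Theorem 1.** *Fix $\epsilon\in(0,1/2]$. Under Assumption 1, the ratio $1-1/e-\epsilon$ is achievable from cascade sizes with polynomially many arithmetic operations. The ratio $1-\epsilon$ is achievable from the same samples if running time is unrestricted.*

The first ratio is the one that Kempe et al. (2003) obtain with the network in hand. The second shows that the samples contain nearly all the information needed for optimization. Both follow from a property of LT spread that is of independent interest.

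**Theorem 2.** *For every $\epsilon\in(0,1/2]$ there is $d=O(\epsilon^{-2}\log(1/\epsilon))$ with the following property. In every LT network and for every $T\subseteq V$, the values $\{\sigma(I):I\subseteq T,\ |I|\le d\}$ determine a number $\tilde\sigma(T)$ such that $(1-\epsilon)\sigma(T)\le\tilde\sigma(T)\le\sigma(T)$.*

The order $d$ depends on neither $n$ nor $|T|$. For general coverage functions, even a constant factor requires order $\Omega(\sqrt{|T|})$ (Linial and Nisan, 1990).

Our last result shows that Theorem 1 needs each part of Assumption 1.

**Theorem 3.** *Suppose that one part of Assumption 1 is changed and the others are kept.*

1. *If independence is weakened to negative correlation, no constant ratio is achievable.*
2. *Without the lower bound on $q_u$, no constant ratio is achievable. Without the upper bound, no constant ratio above $1/2$ is achievable.*
3. *If the size bound is relaxed to $\sum_u q_u\le k\,\psi(n)\log_2^2n$ for any function $\psi(n)\to\infty$, no constant ratio is achievable.*

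In summary, cascade sizes suffice for near-optimal seeding in every LT network. The degree of our polynomial sample bound grows with $1/\epsilon$, and we make no claim about the IC model.

### 1.3 Related Work

OPS was introduced by Balkanski, Rubinstein and Singer (2017). The same authors (2016) obtained constant ratios for submodular functions of bounded curvature, a class that does not contain all LT spread functions. Balkanski, Immorlica and Singer (2017) obtained a constant ratio from cascade sizes for the IC model on stochastic block models, by estimating first and second order marginal contributions. The closest result for the LT model is that of Zhang et al. (2021). They achieve $1-1/e-\epsilon$ by learning all weights from the first diffusion step, which our samples do not show. Liu et al. (2025) study offline influence maximization in the IC model, also with step-by-step feedback. Narasimhan et al. (2015) study the prediction of influence on seed sets drawn from the sample distribution, which does not by itself give an optimization guarantee.

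Our use of an optimistic surrogate, with a small share of the budget reserved for random seeds, comes from Algorithm 2 of Chen et al. (2020). Random seeds serve a related purpose in coverage sketches (Bateni et al., 2017) and in fast influence maximization on known networks (Zhang, 2026). The reverse view of a cascade is due to Borgs et al. (2014), and the concave Poisson relaxation of coverage appears in Dughmi et al. (2011).

Theorem 2 was suggested by a result of Benjamini et al. (1995), who show that second moments determine the hitting probabilities of a Markov chain within a factor of two. We need a factor $1-\epsilon$, for a process that is not Markov. We use a standard form of Kac's moment argument (see Fitzsimmons and Pitman, 1999). Polynomial approximations of the exponential with controlled growth, similar in purpose to Lemma 3, are used by Bakshi et al. (2024).

## 2 Concepts and Tools

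For a vector $y\ge0$ and a set $A$, write $y(A)=\sum_{u\in A}y_u$. A vector indexed by a subset of $V$ is extended by zeros. Let $f=\sigma/n$ and $f^*=\mathrm{OPT}/n$, so that $f^*\ge1/n$.

**Definition 2 (Orbits).** Each node $v$ independently chooses a parent $\pi(v)$. It chooses $u\ne v$ with probability $w_{uv}$, and itself with the remaining probability. The *orbit* of $v$ is $R(v)=\{v,\pi(v),\pi(\pi(v)),\dots\}$. We write $R$ for the orbit of a uniformly random node chosen independently of $\pi$.

**Lemma 1 (Kempe et al., 2003).** *The set $\Gamma(S)$ has the same distribution as $\{v:R(v)\cap S\ne\emptyset\}$. Hence $f(S)=\Pr[R\cap S\neq\emptyset]$.*

List the distinct nodes of the orbit of a starting node $X_0$ in order, as $X_0,X_1,\dots,X_\ell$. Define the index $J\le\ell$ by $\pi(X_\ell)=X_J$. For a given $y\ge0$, put
$$U(v)=\mathbf E[y(R(v))],\qquad \chi(v)=\mathbf E\big[e^{-y(R(v))}\big].$$

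An orbit ends when it runs into its own past. The next lemma compares its future with a fresh orbit, in both directions.

**Lemma 2.** *Let $X_0$ be independent of $\pi$, and let $\mathcal E=\{\ell\ge i,\ X_0=x_0,\dots,X_i=x_i\}$ have positive probability.*

*(a) For every nondecreasing function $\varphi$,*
$$\mathbf E\big[\varphi\big(y(\{X_i,\dots,X_\ell\})\big)\mid\mathcal E\big]\le\mathbf E\big[\varphi\big(y(R(x_i))\big)\big].$$

*(b) Let $Z_i=1$ if $J\ge i$, and $Z_i=\chi(X_J)$ if $J<i$. Then*
$$\chi(x_i)\ge\mathbf E\big[e^{-y(R(X_0))}Z_i\mid\mathcal E\big].$$

*Proof.* The event $\mathcal E$ depends only on $X_0$ and on the parents of the nodes in $A=\{x_0,\dots,x_{i-1}\}$. Obtain $\pi'$ from $\pi$ by redrawing these parents independently. Then $\pi'$ is independent of $\mathcal E$ and has the law of $\pi$. Let $R'$ be the orbit of $x_i$ under $\pi'$. On $\mathcal E$ the nodes $X_i,\dots,X_\ell$ lie outside $A$, so $R'$ begins with them. This proves (a).

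For (b), condition further on the remaining nodes $x_{i+1},\dots,x_\ell$ and on $J=j$. For $\pi'$, this conditioning says exactly that
$$\pi'(x_i)=x_{i+1},\ \dots,\ \pi'(x_{\ell-1})=x_\ell,\quad \pi'(x_\ell)=x_j .$$
If $j\ge i$, then $R'=\{x_i,\dots,x_\ell\}\subseteq R(X_0)$.

If $j<i$, then $x_i,\dots,x_\ell,x_j$ are distinct and are the first nodes of $R'$. Apply (a) to $\pi'$ and this initial segment, with $\varphi(a)=-e^{-a}$. It shows that the conditional expectation of $e^{-y(R')}$ is at least $e^{-y(\{x_i,\dots,x_\ell\})}\chi(x_j)$.

In both cases the conditional expectation of $e^{-y(R')}$ is at least $e^{-y(R(X_0))}Z_i$. Averaging gives (b). ∎

We next construct a convex polynomial that can stand in for the exponential.

**Lemma 3.** *Let $\eta\in(0,1/2)$ and $K=4/\eta^2$. There is an explicit polynomial $P(a)=\sum_{j=0}^dp_ja^j$, with $d=O(\eta^{-2}\log(1/\eta))$ and $p_0=1$, that has the following properties.*

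*(a) $P$ is convex, and $P(a)\ge e^{-a}$ for all $a\ge0$.*

*(b) If a random variable $N\ge0$ and a number $b\ge0$ satisfy $\mathbf E[N^j]\le j!\,K^jb$ for all integers $j\ge1$, then $\mathbf E[P(N)-e^{-N}]\le\eta b$.*

*Proof.* For $x\ge0$ and $0\le\rho<1$, the Laguerre polynomials $\mathcal L_j$ satisfy
$$\sum_{j\ge0}\rho^j\mathcal L_j(x)=\frac{e^{-x\rho/(1-\rho)}}{1-\rho},\qquad|\mathcal L_j(x)|\le e^{x/2}$$
(Abramowitz and Stegun, 1964, 22.9.15 and 22.14.12). Set $\rho=K/(K+1)$, $\xi=\eta/(24K)$ and $r=\lceil(K+1)\ln(1/\xi)\rceil$. Define
$$Q(a)=(1-\rho)\sum_{j<r}\rho^j\mathcal L_j\!\left(\frac a{2K}\right).$$
For $a\ge0$ we have $|Q(a)-e^{-a/2}|\le\rho^re^{a/(4K)}\le\xi e^{a/(4K)}$. Since $K\ge1$, it follows that
$$-2\xi e^{-a/4}\le Q(a)^2-e^{-a}\le2\xi e^{-a/4}+\xi^2e^{a/(2K)} .$$

Define $P$ by $P''=Q^2$, $P(0)=1$ and $P'(0)=-1+8\xi$. It is convex and has degree at most $d=2r$. Integrating the last display gives
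$$0\le P'(a)+e^{-a}\le16\xi+2K\xi^2e^{a/(2K)} .$$
Integrating again gives
$$0\le P(a)-e^{-a}\le16\xi a+2K\xi^2ae^{a/(2K)},$$
which proves (a).

Under the hypothesis of (b), we have $\mathbf E[N]\le Kb$ and
$$\mathbf E[Ne^{N/(2K)}]\le Kb\sum_{j\ge0}(j+1)2^{-j}=4Kb .$$
So $\mathbf E[P(N)-e^{-N}]\le(16\xi K+8\xi^2K^2)b\le\eta b$. ∎

We also use two standard tail bounds.

**Lemma 4 (Chernoff and Hoeffding bounds).** *Let $X$ be a sum of $m$ independent random variables in $[0,1]$. Then $\Pr[X\le\mathbf E[X]/2]\le e^{-\mathbf E[X]/8}$, and $\Pr[|X-\mathbf E[X]|\ge\kappa m]\le2e^{-2\kappa^2m}$ for all $\kappa>0$.*

## 3 Approximations from Cascade Sizes

Section 3.1 gives the algorithm and proves Theorem 1. Section 3.2 proves the structural lemma behind it, together with Theorem 2. Throughout, $\eta=\epsilon/6$, and $K$, $P$, $d$ are as in Lemma 3. We also set
$$\theta=\frac{\eta}{8c},\qquad h=\left\lceil\frac{\ln(1/\eta)}{\theta}\right\rceil,\qquad D=d+h .$$

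### 3.1 A Near-Optimal Algorithm under Assumption 1

Think of a vector $y\ge0$ as a fractional seed set. Independent rounding turns it into a set that meets $R$ with probability about $\mathbf E[1-e^{-y(R)}]$. There are two obstacles to learning this function.

The first is that it depends on interactions among arbitrarily many seeds, while polynomially many samples reveal interactions of only constant order. We therefore replace the exponential by $P$. This is safe because $P(a)\ge e^{-a}$, but it penalizes vectors for which $y(R)$ is often large. The next lemma says that every seed set has a fractional version that avoids the penalty.

**Lemma 5.** *For every $T\subseteq V$ and $B>0$ there is $y\in[0,B]^T$ such that*
$$\mathbf E[1-P(y(R))]\ge(1-e^{-B}-2\eta)f(T).$$

The second obstacle is that some orbits meet every sampled seed set, so the data do not show which seeds are responsible for them. Following Chen et al. (2020), we count such orbits as already covered, and we pay for them with random seeds. For $A\subseteq V$, let
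$$\omega(A)=\Pr_{S\sim\mathcal D}\big[|S\cap A|<h\big].$$
Our surrogate objective is
$$\Phi(y)=1-\mathbf E\big[\omega(R)\,P(y(R))\big],\qquad y\in\mathbb R_{\ge0}^L .$$

**Lemma 6.** *The function $\Phi$ is concave. If $z\in\mathbb R^L$ satisfies $z_u\ge2\theta q_u$ for all $u\in L$, then for all $y\in\mathbb R^L_{\ge0}$,*
$$\mathbf E[1-P(y(R))]\ \le\ \Phi(y)\ \le\ \frac{\mathbf E\big[1-e^{-y(R)-z(R)}\big]}{1-\eta}.$$

The surrogate can be expressed through observable quantities. For $I\subseteq L$, define
$$g(I)=1-\mathbf E\big[\,|\Gamma(S)|/n\ \big|\ I\subseteq S\,\big],\qquad \mu(I)=\sum_{I'\subseteq I}(-1)^{|I'|}g(I'),\tag{1}$$
$$\nu(I)=\sum_{H\subseteq L,\ |H|<h}\ \mu(H\cup I)\prod_{u\in H}\frac{q_u}{1-q_u}.\tag{2}$$
We will show that
$$\Phi(y)=1-\sum_{j=0}^dp_j\sum_{u_1,\dots,u_j\in L}\nu(\{u_1,\dots,u_j\})\,y_{u_1}\cdots y_{u_j}.\tag{3}$$
Only the values $g(I)$ with $|I|\le D$ enter (3).

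The algorithm and its analysis use the following accuracy parameters:
$$Y=n\ln\frac1\eta,\quad \Lambda=dY^d\sum_{j}|p_j|,\quad \zeta=\frac{\eta}{4n^2},\quad \kappa=\frac\zeta\Lambda\Big(\frac\gamma{8n}\Big)^{D},\quad M=\Big\lceil\frac{n\Lambda}{\zeta}\Big\rceil^2 .$$

> **Algorithm 1: Seeding from cascade sizes**
>
> 1. For $u\in L$, let $\hat q_u$ be the fraction of samples that contain $u$. For $I\subseteq L$ with $|I|\le D$, let $\hat g(I)$ be the average of $1-|\Gamma(S_i)|/n$ over the samples with $I\subseteq S_i$.
> 2. Form the polynomial $\hat\Phi$ by substituting $\hat q$ and $\hat g$ into (1)–(3). If any quantity is undefined, return $\emptyset$.
> 3. Let $\Delta=\{y\in\mathbb R^L_{\ge0}:y(L)\le k\}$, $\lambda=k/(2n\Lambda\sqrt M)$ and $y^1=0$. For $i\le M$, let $y^{i+1}$ be the Euclidean projection of $y^i+\lambda\nabla\hat\Phi(y^i)$ onto $\Delta$. Put $\bar y=\frac1M\sum_{i=1}^My^i$.
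> 4. Put $z=\eta k\,\hat q/\hat q(L)$. Make $k$ independent draws. Each draw selects $u\in L$ with probability $((1-\eta)\bar y_u+z_u)/k$, and selects nothing with the remaining probability. Return the set $T$ of selected nodes.

**Lemma 7.** *Identity (3) holds. Moreover, if $t\ge t_0:=8\gamma^{-D}\kappa^{-2}\ln\big(5(2n)^D/\delta\big)$, then with probability at least $1-\delta$ all estimates are defined and the following hold.*

*(a) $q_u/2\le\hat q_u\le2q_u$ for all $u\in L$.*

*(b) For all $y\ge0$ with $y(L)\le Y$,*
$$|\hat\Phi(y)-\Phi(y)|\le\zeta,\qquad\|\nabla\hat\Phi(y)-\nabla\Phi(y)\|_\infty\le\zeta,\qquad\|\nabla\hat\Phi(y)\|_2\le2n\Lambda .$$

Lemmas 6 and 7 are proved in Section 3.1.1, and Lemma 5 in Section 3.2.1. We first derive from them the following explicit form of Theorem 1.

**Theorem 4.** *Let Assumption 1 hold and let $t\ge t_0$. With probability at least $1-\delta$ over the samples, Algorithm 1 returns $T$ with $\mathbf E[\sigma(T)]\ge(1-1/e-\epsilon)\mathrm{OPT}$. On the same event, an exhaustive variant returns $T$ with $\mathbf E[\sigma(T)]\ge(1-\epsilon)\mathrm{OPT}$.*

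*Here $D=O\big((\epsilon^{-2}+c\epsilon^{-1})\log(1/\epsilon)\big)$. Up to factors that depend only on $\epsilon$ and $c$, we have $t_0\le(n/\gamma)^{O(D)}\log(2/\delta)$, and Algorithm 1 uses $t\cdot n^{O(D)}$ arithmetic operations.*

*Proof.* Assume the event of Lemma 7. By Lemma 7(a) and Assumption 1.3,
$$z_u\ge\frac{\eta k\,q_u/2}{2ck}=2\theta q_u ,$$
so Lemma 6 applies to $z$.

*The surrogate has a good point.* Apply Lemma 5 to an optimal seed set with $B=1$. Together with Lemma 6, it gives $y^*\in\Delta$ with $\Phi(y^*)\ge(1-1/e-2\eta)f^*$.

*Step 3 finds a nearly as good point.* Write $v^i=\nabla\hat\Phi(y^i)$. Projection onto $\Delta$ does not increase the distance to $y^*$, so
$$\|y^{i+1}-y^*\|_2^2\le\|y^i-y^*\|_2^2-2\lambda\langle v^i,y^*-y^i\rangle+\lambda^2(2n\Lambda)^2 .$$
Summing over $i$ and using $\|y^*\|_2\le k$, we get
$$\frac1M\sum_{i=1}^M\langle v^i,y^*-y^i\rangle\le\frac{2kn\Lambda}{\sqrt M}\le2k\zeta .$$
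Since $\|y^*-y^i\|_1\le2k$, replacing $v^i$ by $\nabla\Phi(y^i)$ changes each term by at most $2k\zeta$. Concavity of $\Phi$ then gives $\Phi(y^*)-\Phi(\bar y)\le4k\zeta\le\eta f^*$. Hence $\Phi(\bar y)\ge(1-1/e-3\eta)f^*$.

*Rounding preserves the value.* The output misses a fixed set $A\subseteq V$ with probability
$$\Big(1-\frac{(1-\eta)\bar y(A)+z(A)}k\Big)^k\le e^{-(1-\eta)(\bar y(A)+z(A))} .$$
By concavity of $a\mapsto1-e^{-a}$,
$$\Pr[T\cap A\ne\emptyset]\ge(1-\eta)\big(1-e^{-\bar y(A)-z(A)}\big).\tag{4}$$
Take $A=R$ and average. Lemmas 1 and 6 give
$$\mathbf E[f(T)]\ge(1-\eta)^2\Phi(\bar y)\ge(1-1/e-5\eta)f^* .$$

*The exhaustive variant.* Let $B=\ln(1/\eta)$. Search over all $T_0\subseteq L$ with $|T_0|=k$, and over a fine grid in $[0,B]^{T_0}$, for a pair $(T_0,\bar y)$ that maximizes $\hat\Phi(\bar y)$ to within $\zeta$. Lemmas 5, 6 and 7 give
$$\Phi(\bar y)\ge(1-3\eta)f^*-3\zeta\ge(1-4\eta)f^* .$$
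Form $T$ by replacing each member of $T_0$, independently with probability $\eta$, by a fresh draw from $\hat q/\hat q(L)$.

If $A$ meets $T_0$, then $T$ meets $A$ with probability at least $1-\eta$. Otherwise $\bar y(A)=0$, and $T$ misses $A$ with probability $(1-z(A)/k)^k\le e^{-z(A)}$. So (4) holds again, and
$$\mathbf E[f(T)]\ge(1-\eta)^2(1-4\eta)f^*\ge(1-\epsilon)f^* .$$

Finally, $\hat\Phi$ has $n^{O(D)}$ terms, and $\Lambda=O(n^d)$ for fixed $\epsilon$. The resource bounds follow from the definitions of $\kappa$, $t_0$ and $M$. ∎

#### 3.1.1 Proof of Lemmas 6 and 7

*Proof of Lemma 6.* Concavity holds because $P$ is convex and $\omega\ge0$. The left inequality holds because $\omega\le1$ and $P(y(R))>0$.

For the right inequality, fix $A\subseteq V$. Draw $S\sim\mathcal D$, and let $S'$ keep each member of $S$ independently with probability $\theta$. If $|S\cap A|\ge h$, then $S'$ meets $A$ with probability at least $1-(1-\theta)^h\ge1-\eta$. On the other hand, since $1-x\ge e^{-2x}$ on $[0,1/2]$,
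$$\Pr[S'\cap A=\emptyset]=\prod_{u\in A\cap L}(1-\theta q_u)\ge e^{-z(A)} .$$
Therefore $1-e^{-z(A)}\ge(1-\eta)(1-\omega(A))$. With $W=e^{-y(A)}\le P(y(A))$, we obtain
$$\begin{aligned}
1-We^{-z(A)}&=(1-W)+W\big(1-e^{-z(A)}\big)\\
&\ge(1-\eta)\big(1-\omega(A)W\big)\\
&\ge(1-\eta)\big(1-\omega(A)P(y(A))\big).
\end{aligned}$$
Take $A=R$ and average. ∎

*Proof of Lemma 7.* Let $\omega_0(A)=\prod_{u\in A\cap L}(1-q_u)$ and $o(H)=\prod_{u\in H}q_u/(1-q_u)$. By Assumption 1.1, a sample $S$ conditioned on $I\subseteq S$ has the law of $S\cup I$. Lemma 1 then gives
$$g(I)=\mathbf E\big[\omega_0(R)\mathbf 1_{R\cap I=\emptyset}\big].$$
By inclusion–exclusion, $\mu(I)=\mathbf E[\omega_0(R)\mathbf 1_{I\subseteq R}]\in[0,1]$.

For $H\subseteq L$ we have $\Pr[S\cap A=H]=\omega_0(A)\,o(H)\,\mathbf 1_{H\subseteq A}$. Summing over $|H|<h$ gives
$$\nu(I)=\mathbf E\big[\omega(R)\mathbf 1_{I\subseteq R}\big]\in[0,1].$$
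Expanding the powers of $y(R)$ in the definition of $\Phi$ now yields (3).

Next, there are at most $(2n)^D$ sets $I\subseteq L$ with $|I|\le D$, and a sample contains each of them with probability at least $\gamma^D$. By Lemma 4, at least $t\gamma^D/2$ samples contain $I$, except with probability $e^{-t\gamma^D/8}$. Given which samples these are, the values averaged in $\hat g(I)$ are independent, lie in $[0,1]$, and have mean $g(I)$. Lemma 4 and a union bound show that
$$|\hat g(I)-g(I)|\le\kappa\ \text{ for all }|I|\le D,\qquad|\hat q_u-q_u|\le\kappa\ \text{ for all }u\in L,$$
except with probability at most $5(2n)^De^{-t\gamma^D\kappa^2/8}\le\delta$. Assume these bounds. Part (a) follows from $\kappa\le\gamma/2$.

For (b), the true and estimated odds $q_u/(1-q_u)$ are at most $2/\gamma$, and they differ by at most $2\kappa/\gamma^2$. So for $|H|<h$,
$$\hat o(H)\le(2/\gamma)^h,\qquad|\hat o(H)-o(H)|\le h\kappa(2/\gamma)^h .$$
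Each estimate of $\mu$ has error at most $2^D\kappa$, and the sum in (2) has at most $(2n)^{h-1}$ terms. Hence, for $|I|\le d$,
$$|\hat\nu(I)-\nu(I)|\le(2n)^{h-1}(2/\gamma)^h(2^D+h)\kappa\le(8n/\gamma)^D\kappa=\zeta/\Lambda .$$

When $y(L)\le Y$, changing every $\nu(I)$ by at most $\beta$ changes the value of (3), and each of its partial derivatives, by at most $\beta\Lambda$. This gives the first two bounds in (b). Since $0\le\nu\le1$, it also gives $\|\nabla\Phi(y)\|_\infty\le\Lambda$, and the third bound follows. ∎

### 3.2 Small Sets Determine the Spread

Theorem 2 is a short consequence of Lemma 5.

*Proof of Theorem 2.* Let $B=\ln(1/\eta)$ and define
$$\tilde\sigma(T)=\max_{y\in[0,B]^T}\ n\,\mathbf E[1-P(y(R))].$$
For every such $y$ we have $1-P(y(R))\le1-e^{-y(R)}\le\mathbf 1_{R\cap T\ne\emptyset}$, so $\tilde\sigma(T)\le\sigma(T)$. Lemma 5 gives $\tilde\sigma(T)\ge(1-3\eta)\sigma(T)$.

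Since $p_0=1$, the coefficients of the maximized polynomial depend only on the numbers $n\Pr[I\subseteq R]$, for nonempty $I\subseteq T$ with $|I|\le d$. By inclusion–exclusion, $n\Pr[I\subseteq R]=\sum_{I'\subseteq I}(-1)^{|I'|+1}\sigma(I')$. ∎

#### 3.2.1 Proof of Lemma 5

Fix $T$ and $B$. We give full weight $B$ to each node of $T$, except where a fresh orbit from that node already collects expected weight $K$ (Lemma 8). This keeps all moments of $y(R)$ small (Lemma 9).

It remains to show that lowering the weights loses little. For a Markov chain this would follow from the Markov property. An orbit, however, may end by hitting its own past before it collects the weight that a fresh orbit would. Lemma 10 controls this loss.

**Lemma 8.** *There is $y\in[0,B]^T$ such that every $v\in T$ satisfies:*

*(a) if $y_v>0$, then $U(v)\le K$;*

*(b) if $y_v<B$, then $\chi(v)\le1/K$.*

*Proof.* Each $U(v)$ is linear in $y$. So the map
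$$y\mapsto\big(\min\{B,\max\{0,\ y_v+K-U(v)\}\}\big)_{v\in T}$$
is continuous from $[0,B]^T$ to itself. By Brouwer's theorem it has a fixed point $y$. At this point, $U(v)>K$ forces $y_v=0$, which is (a). Likewise, $U(v)<K$ forces $y_v=B$.

Now suppose $y_v<B$, so that $U(v)\ge K$. Start an orbit at $v$, put $N=y(R(v))$, and fix $a\ge0$. If $N>a$, let $i$ be the first index with $y(\{X_0,\dots,X_i\})>a$. The weight collected before $X_i$ is at most $a$, and $y_{X_i}>0$. By Lemma 2(a) and part (a), the conditional expected weight of $X_i,\dots,X_\ell$ is at most $K$. Thus
$$K\le\mathbf E[N]\le a+K\Pr[N>a],$$
that is, $\Pr[N\le a]\le a/K$. Consequently
$$\chi(v)=\int_0^\infty e^{-a}\Pr[N\le a]\,da\le\frac1K .\qquad∎$$

**Lemma 9.** *The vector $y$ of Lemma 8 satisfies $\mathbf E[y(R)^j]\le j!\,K^jf(T)$ for all integers $j\ge1$.*

*Proof.* We first show by induction on $j$ that $\mathbf E[y(R(v))^j]\le j!\,K^j$ whenever $y_v>0$. The case $j=1$ is Lemma 8(a).

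For $j\ge2$, start an orbit at $v$ and put $N_i=y(\{X_i,\dots,X_\ell\})$, with $N_{\ell+1}=0$. Then
$$N_0^j=\sum_{i\le\ell}\big(N_i^j-N_{i+1}^j\big)\le j\sum_{i\le\ell}y_{X_i}N_i^{j-1}.$$
Only indices with $y_{X_i}>0$ contribute. For those, Lemma 2(a) and the induction hypothesis bound the expectation of $N_i^{j-1}$, given $X_0,\dots,X_i$, by $(j-1)!\,K^{j-1}$. So $\mathbf E[N_0^j]\le j!\,K^{j-1}U(v)\le j!\,K^j$.

Finally, $R$ contains a node of positive weight with probability at most $f(T)$. Applying Lemma 2(a) at the first such node proves the lemma. ∎

**Lemma 10.** *Let $y\ge0$ be arbitrary, let $W=e^{-y(R)}$, and let $s\in(0,1)$. Let $\mathcal A$ be the event that $R$ contains a node $v$ with $\chi(v)\le s^2$. Then*
$$\mathbf E[W\mathbf 1_{\mathcal A}]\le\frac{2s}{1-s}\,\mathbf E[1-W].$$

*Proof.* For $a\in(0,1)$, let $\tau_a$ be the first index $i\le\ell$ with $\chi(X_i)\le a$, or $\infty$ if there is none. The event $\{\tau_a=i\}$ is a disjoint union of events of the form used in Lemma 2. Part (b) of that lemma therefore gives
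$$\mathbf E\big[WZ_{\tau_a}\mathbf 1_{\tau_a<\infty}\big]\le a\Pr[\tau_a<\infty].$$
Subtract $a\,\mathbf E[W\mathbf 1_{\tau_a<\infty}]$ from both sides. Since $W\le1$, we get
$$\mathbf E\big[W(Z_{\tau_a}-a)\mathbf 1_{\tau_a<\infty}\big]\le a\,\mathbf E[1-W].\tag{5}$$
The integrand on the left is nonnegative, because $J<\tau_a$ implies $\chi(X_J)>a$. So (5) remains true when its left side is restricted to any event.

On $\mathcal A$ we have $\tau_s\le\tau_{s^2}<\infty$. Split $\mathcal A$ according to where the orbit closes:
$$\mathcal A_1=\mathcal A\cap\{J\ge\tau_s\},\qquad\mathcal A_2=\mathcal A\cap\{J<\tau_s\}.$$
On $\mathcal A_1$ we have $Z_{\tau_s}=1$. So (5) with $a=s$ gives
$$(1-s)\,\mathbf E[W\mathbf 1_{\mathcal A_1}]\le s\,\mathbf E[1-W].$$
On $\mathcal A_2$ we have $Z_{\tau_{s^2}}=\chi(X_J)>s$. So (5) with $a=s^2$ gives
$$(s-s^2)\,\mathbf E[W\mathbf 1_{\mathcal A_2}]\le s^2\,\mathbf E[1-W].$$
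Each of the two parts is thus at most $\frac s{1-s}\mathbf E[1-W]$. ∎

*Proof of Lemma 5.* Take $y$ from Lemma 8. Put $W=e^{-y(R)}$ and $s=\eta/2$, so that $s^2=1/K$.

If $R$ misses $T$, then $W=1$. If $R$ contains some $v\in T$, then either $y_v=B$ and so $W\le e^{-B}$, or $\chi(v)\le s^2$ by Lemma 8(b). Lemma 10 gives
$$\mathbf E[1-W]=f(T)-\mathbf E\big[W\mathbf 1_{R\cap T\ne\emptyset}\big]\ge(1-e^{-B})f(T)-\frac{2s}{1-s}\mathbf E[1-W].$$
Rearranging,
$$\mathbf E[1-W]\ge\frac{1-s}{1+s}(1-e^{-B})f(T)\ge(1-e^{-B}-\eta)f(T).$$
By Lemmas 9 and 3(b), $\mathbf E[P(y(R))-W]\le\eta f(T)$. Subtracting this from the previous bound proves the lemma. ∎

## 4 Hardness Results for Cascade Sizes

We now prove Theorem 3. Each construction has a hidden index, chosen uniformly at random, that the samples do not reveal. We bound the expected spread of any algorithm, averaged over that index. An algorithm that achieves ratio $\alpha$ has expected spread at least $(1-\delta)\alpha\,\mathrm{OPT}$ for every value of the index, so such a bound limits $\alpha$. A *follower* of $u$ is a node outside $L$ whose only incoming edge comes from $u$ and has weight one.

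**Assumption 1.1 Is Necessary.** Following Chen et al. (2020), call $\mathcal D$ negatively correlated if, for all disjoint $I,I'\subseteq L$,
$$\Pr[S\cap(I\cup I')=\emptyset]\le\Pr[S\cap I=\emptyset]\,\Pr[S\cap I'=\emptyset].$$

Let $k\ge2$, and let $L$ consist of $k$ groups of $k$ nodes. A sample takes one uniform node from each group, independently. Then $q_u=1/k$ and $|S|=k$, so Assumptions 1.2 and 1.3 hold. Negative correlation follows by applying $1-a-b\le(1-a)(1-b)$ in each group.

Add $k^2$ nodes outside $L$. Each receives weight $1/k$ from every node of one hidden group $L^*$. In every sample, each added node becomes active in the first step, independently with probability $1/k$. So even the full cascade is independent of $L^*$.

We have $\sigma(T)=|T|+k|T\cap L^*|$, which is at most $2k$ on average over $L^*$. Since $\mathrm{OPT}=k+k^2$, the ratio is at most $2/(k+1)$. ∎

**Assumption 1.2 Is Necessary.** For the lower bound, let $k=1$ and $|L|=\lfloor\sqrt n\rfloor$, and let every $q_u$ be zero. All nodes outside $L$ follow one hidden node of $L$. The samples are empty, so the expected spread is $O(\sqrt n)$, while $\mathrm{OPT}\ge n-\sqrt n$.

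For the upper bound, we adapt the construction in Theorem 3 of Chen et al. (2020). Let $L$ consist of two sets $L_1$ and $L_2$ of size $k$, with $q_u=1$ on $L_1$ and $q_u=1/2$ on $L_2$. Then $\sum_uq_u=3k/2$. Each node of $L_2$ has $k$ followers of its own, and one hidden node of $L_1$ has $k^2$ followers.

Every sample contains $L_1$, so the data are independent of the hidden node. Each selected seed therefore contributes $k+1$ on average. Since $\mathrm{OPT}=2k^2$, the ratio is at most $(k+1)/(2k)$, which tends to $1/2$. ∎

**Assumption 1.3 Is Necessary.** We may assume $\psi(n)\le\log_2n$. Let $k\le n^{1/3}$, $b=\lceil\log_2^2n\rceil$ and $p=k\lfloor\psi(n)\rfloor$. Let $L$ consist of $p$ disjoint directed paths, each with $b$ nodes and with all edge weights equal to one. The other $n-pb$ nodes follow the last node of one hidden path. Set $q_u=1/2$ for all $u\in L$. Then $\sum_uq_u=pb/2\le k\psi(n)\log_2^2n$.

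A sample misses some path with probability at most $p2^{-b}=n^{-\omega(1)}$. So with probability $1-o(1)$, each of polynomially many samples meets every path. On this event the cascade sizes, and hence the output, do not depend on the hidden path.

The output meets at most $k$ of the $p$ paths. Its expected spread is therefore at most $pb+nk/p+o(n)=o(n)$, while $\mathrm{OPT}\ge n-pb=(1-o(1))n$. ∎

## 5 Future Work

The main quantitative question is whether the ratio $1-1/e-\epsilon$ can be reached with a number of samples polynomial in $n$, $1/\gamma$ and $1/\epsilon$ together. It would also be useful to find the smallest order $d$ for which Theorem 2 holds, and to treat the uniform distribution on sets of exactly $k$ seeds. Finally, our argument uses the fact that the nodes that can activate a given node lie on a single path. This fails in the IC model, and we leave open the question of Zhang et al. (2021) about final active sets in directed IC networks.

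## References

Abramowitz, M. and Stegun, I. A. *Handbook of Mathematical Functions.* National Bureau of Standards, 1964.

Bakshi, A., Liu, A., Moitra, A., and Tang, E. Learning quantum Hamiltonians at any temperature in polynomial time. *STOC*, 2024.

Balkanski, E., Immorlica, N., and Singer, Y. The importance of communities for learning to influence. *NeurIPS*, 2017. arXiv:1801.07355.

Balkanski, E., Rubinstein, A., and Singer, Y. The power of optimization from samples. *NeurIPS*, 2016.

Balkanski, E., Rubinstein, A., and Singer, Y. The limitations of optimization from samples. *STOC*, 2017.

Bateni, M., Esfandiari, H., and Mirrokni, V. Almost optimal streaming algorithms for coverage problems. *SPAA*, 2017.

Benjamini, I., Pemantle, R., and Peres, Y. Martin capacity for Markov chains. *Annals of Probability*, 23:1332–1346, 1995.

Borgs, C., Brautbar, M., Chayes, J., and Lucier, B. Maximizing social influence in nearly optimal time. *SODA*, 2014.

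Chen, W., Sun, X., Zhang, J., and Zhang, Z. Optimization from structured samples for coverage functions. *ICML*, 2020.

Dughmi, S., Roughgarden, T., and Yan, Q. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. *STOC*, 2011.

Fitzsimmons, P. J. and Pitman, J. Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process. *Stochastic Processes and their Applications*, 79:117–134, 1999.

Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. *KDD*, 2003.

Linial, N. and Nisan, N. Approximate inclusion–exclusion. *Combinatorica*, 10:349–365, 1990.

Liu, X., et al. Offline learning for combinatorial multi-armed bandits. arXiv:2501.19300, 2025.

Narasimhan, H., Parkes, D. C., and Singer, Y. Learnability of influence in networks. *NeurIPS*, 2015.

Zhang, Z. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

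Zhang, Z., Chen, W., Sun, X., and Zhang, J. Network inference and influence maximization from samples. arXiv:2106.03403, 2021. Preliminary version, for the IC model, in *ICML*, 2021.
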